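# Distributed equilibrium computation for generalized convex games without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Frazzoli studied generalized convex games in which players observe only values of their own functions and delayed states of their neighbors. Their main theorem assumes a pseudo-monotone game map, bounded delays, compact action sets and a known bound on the multipliers. We remove all four assumptions when every edge of the network lies on a directed cycle. A finite-difference algorithm drives the whole sequence of states to a single generalized Nash equilibrium in every smooth convex game that has a Karush–Kuhn–Tucker point. The network condition is exact: on any other graph, every deterministic scheme fails on some smooth convex game. On those graphs our algorithm still converges generically under Slater's condition. One variant has a dimension-free iteration bound in the pseudo-monotone case, and another covers nonsmooth, nonconvex games.

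## 1 Introduction

Users of a power grid or a traffic network affect one another through both costs and constraints. A user can often measure the outcome of a decision without having a model of it, and news of other users' decisions may arrive late. Zhu and Frazzoli [1] asked how an equilibrium can be computed under these two restrictions.

Their main result, [1, Theorem 4.1], asserts convergence to one equilibrium when the primal-dual game map is pseudo-monotone. This hypothesis can fail for two quadratic costs coupled by one linear constraint (Example 6.1). We determine the networks on which it can be deleted.

*Literature review.* Later work has largely kept some form of monotonicity. Asynchronous algorithms for strongly monotone games with shared affine constraints appear in [2, 3]. Payoff-based learning has been analyzed for generalized games with a pseudo-monotone extended map [4], monotone games [5], pseudo-monotone plus games with delays [6], and merely coherent games [7]. Recent results treat monotone games with nonlinear shared constraints [8] and give optimal rates for monotone problems with a fixed delay [9]. In the centralized setting, a Minty solution suffices for convergence of the whole sequence [10].

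Without such structure, there are impossibility theorems for dynamics on the space of strategies [11, 12]. They do not apply to players who have additional memory and exchange messages. Randomized search converges in generic finite games [13]. Centralized homotopy methods generate sequences whose cluster points are solutions [14], and branch-and-bound encloses the set of Nash equilibria [15]. We know of no earlier distributed method whose states converge to one equilibrium in all smooth convex games, including those with private coupling constraints and continua of equilibria.

*Contributions.* We consider three scenarios.

[Scenario One] The game is smooth and convex, and no monotonicity is assumed. If every edge lies on a cycle, the existence of a Karush–Kuhn–Tucker (KKT) point suffices for convergence, even with unbounded delays (Theorem 4.1). Neither the graph condition nor the existence of multipliers can be deleted (Theorem 5.1).

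[Scenario Two] The players do not know whether the game map is pseudo-monotone. On a strongly connected graph with compact action sets, one algorithm converges in either case and has a dimension-free iteration bound in the pseudo-monotone case (Theorem 4.2).

[Scenario Three] On a strongly connected graph, smoothness and convexity are also dropped (Theorem 4.3).

Without monotonicity our worst-case time is exponential in the dimension, as is expected for this class (Section 5.1).

Several tools are borrowed. Excluding cells by a Lipschitz test is classical [16]. The leftmost-branch argument comes from König's lemma, whose relation to fixed points is studied in [17]. Our rounds are a synchronizer in the sense of [18]. The first phase of Algorithm 2 combines accumulated cuts [10, 19] with Tseng's step [20]. The impossibility proof uses a resisting oracle in the spirit of [21].

## 2 Problem formulation

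We use the model and notation of [1].

### 2.1 Generalized convex game

Player $i\in V=\{1,\dots,N\}$ chooses $x^{[i]}\in X_i\subseteq\mathbb R^{n_i}$ and seeks to solve
$$\min_{x^{[i]}\in X_i} f_i(x^{[i]},x^{[-i]})\quad\text{s.t.}\quad G^{[i]}(x^{[i]},x^{[-i]})\le0 .$$
The map $G^{[i]}$ has $m_i\ge0$ components. Put $n=\sum_in_i$, $m=\sum_im_i$ and $X=\prod_iX_i$.

**Assumption 2.1.** Each $X_i$ is nonempty, closed and convex. The functions $f_i$ and $G^{[i]}$ are $C^2$ on $\mathbb R^n$ and convex in $x^{[i]}$.

**Definition 2.1.** A point $\tilde x\in X$ is a *generalized Nash equilibrium* (GNE) if each $\tilde x^{[i]}$ solves the problem of player $i$ given $\tilde x^{[-i]}$. The set of GNEs is $\mathbb X_{\rm CVX}$.

### 2.2 Information available to the players

The players form a directed graph $\mathcal G$. The functions $f_i,G^{[i]}$ depend only on $x^{[i]}$ and on those $x^{[j]}$ for which there is an edge $j\to i$.

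At time $k$, player $i$ receives along such an edge the message sent by $j$ at time $k-\tau_j^{[i]}(k)$. The message includes the state of $j$. The received states form $\Lambda_i(k)$, and $\tau_{\max}\le\infty$ is the supremum of the delays.

Player $i$ observes exact values of $f_i$ and $G^{[i]}$ at points $(y,\Lambda_i(k))$. It knows $X_i$, the graph and the dimensions. It knows no Lipschitz constant and no bound on delays or multipliers. For clarity we let messages carry auxiliary data. Corollary 4.1 shows that the main theorem holds when only states are transmitted, as in [1].

## 3 Preliminaries

Let $\mathcal H_i=f_i+\langle\mu^{[i]},G^{[i]}\rangle$, $\eta^{[i]}=(x^{[i]},\mu^{[i]})$, $Z_i=X_i\times\mathbb R^{m_i}_{\ge0}$ and $Z=\prod_iZ_i$. We write $F$ for the game map $\nabla\Theta$ of [1], grouped by player, and $\rho$ for its residual:
$$F_i(\eta)=\big(\nabla_{x^{[i]}}\mathcal H_i(x,\mu^{[i]}),\,-G^{[i]}(x)\big),\qquad \rho_i(\eta)=\eta^{[i]}-\mathbb P_{Z_i}[\eta^{[i]}-F_i(\eta)].$$
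Here $\mathbb P$ is the Euclidean projection. Both maps are locally Lipschitz.

The zeros of $\rho$ are the *KKT points*, and they form the set $\mathbb X_{\rm UC}$. At such a point, $x^{[i]}$ minimizes $\mathcal H_i$ over $X_i$, $G^{[i]}(x)\le0$, and $\langle\mu^{[i]},G^{[i]}(x)\rangle=0$. Hence $x\in\mathbb X_{\rm CVX}$. The conclusion of [1, Theorem 4.1] itself implies $\mathbb X_{\rm UC}\ne\emptyset$.

### 3.1 Notations and notions

The estimate $\hat F_i$ with radius $c$ is obtained from $F_i$ by using the received states and replacing each partial derivative by a central difference with increment $\pm c$. It uses values at $2n_i+1$ points. For $c\le1$, the differencing error is $O(c)$, uniformly on bounded sets.

The map $F$ is *pseudo-monotone* on a set if, on that set, $\langle F(\eta'),\eta-\eta'\rangle\ge0$ implies $\langle F(\eta),\eta-\eta'\rangle\ge0$.

A KKT point $\tilde\eta$ is *Hölder isolated* if there are $C>0$ and $\theta\in(0,1]$ such that $\|\eta-\tilde\eta\|\le C\|\rho(\eta)\|^\theta$ for all $\eta\in Z$ near $\tilde\eta$.

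A *component* is a strongly connected component of $\mathcal G$. For a component $S$, let $S^-$ consist of the players outside $S$ that have a path to $S$, and let $S^+=S^-\cup S$. Each of $S^-$ and $S^+$ defines a game on its own. Every edge lies on a cycle exactly when no edge joins two components.

### 3.2 Rounds

The players of a component work in numbered rounds. In round $\nu$, a player holds its state fixed. It waits until all states in $\Lambda_i(k)$ that come from its component carry the number $\nu$. It then makes its evaluations and writes a *report*.

Its messages contain $\nu$ and all reports of rounds $\nu-1$ and $\nu$ that it knows. It enters round $\nu+1$ once it knows the round-$\nu$ reports of the whole component.

**Lemma 3.1.** Suppose $k-\tau^{[i]}_j(k)\to\infty$ on every edge. Then every round ends, and at some time all players of the component are in that round. This remains true if a player also waits for a condition that holds from some time on. Without additional waiting, $R$ rounds take at most $RN(\tau_{\max}+1)$ steps.

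**Proof:** Nobody enters round $\nu+1$ before everybody has reported in round $\nu$. Thus round numbers differ by at most one, and all players are in round $\nu$ when the last one reports.

Once all players have entered round $\nu$, older messages eventually stop arriving, so all players report. While someone remains in round $\nu$, everybody forwards the reports of that round. They reach the whole component in at most $N-1$ hops. With bounded delays, the initial wait and each hop take at most $\tau_{\max}+1$ steps. ∎

### 3.3 Depth-first search

Words over a finite ordered alphabet form a tree, in which the children of a word are its one-letter extensions. The *search* runs through levels $\kappa=1,2,4,\dots$. Each level starts by testing the empty word.

After accepting a word, the search tests its first child. After rejecting a word, it tests the next sibling of that word, or of its nearest ancestor that has a next sibling. If there is none, the level is *exhausted* and the next level starts. No word is tested twice in a level, so the outcomes may depend arbitrarily on time.

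**Lemma 3.2.** Fix a level that the search reaches.

(a) If some infinite word has no rejected prefix, the level is never exhausted.

(b) If the level is never exhausted, there is an infinite word $\omega$ whose prefixes are all accepted. Moreover, each prefix of $\omega$ is extended by all but finitely many tested words.

**Proof:** The search leaves a subtree only after rejecting its root or leaving the subtrees of all its children. So if it leaves the whole tree after finitely many tests, every infinite word has a rejected prefix. This proves (a).

The search never returns to a subtree that it has left. If it stays forever in the subtree of $w$, then $w$ was accepted, and it eventually stays forever in the subtree of one of the finitely many children of $w$. Induction gives (b). ∎

## 4 Distributed computation algorithms

### 4.1 Scenario one: no monotonicity and unbounded delays

Each component $S$ runs its own search over the alphabet $\{0,1\}^{d_S}$, where $d_S=\sum_{i\in S}(n_i+m_i)$. At level $\kappa$, player $i$ starts from the cube with center $\eta^{[i]}(0)$ and side $\kappa$. Each letter selects one half of every coordinate interval. A word $w$ of length $h$ therefore gives player $i$ a closed cube $B_i(w)$ of side $\kappa2^{-h}$.

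> **Algorithm 1**
>
> **Require:** Each player chooses $\eta^{[i]}(0)\in Z_i$.
>
> **Ensure:** Each round tests one word. For a word $w$ of length $h$ at level $\kappa$, player $i\in S$ attaches the *depth* $h$ to its messages and does the following.
>
> 1. If $B_i(w)\cap Z_i\neq\emptyset$, its state $\eta_w^{[i]}$ is the point of this set nearest to the center of $B_i(w)$. Otherwise it takes the state it used for the parent of $w$, reports "no" and skips Step 2.
> 2. It waits until every state in $\Lambda_i(k)$ from outside $S$ carries a depth of at least $h^2$. It computes $\hat F_i$ with radius $2^{-h}$ and sets $\hat\rho_i=\eta_w^{[i]}-\mathbb P_{Z_i}[\eta_w^{[i]}-\hat F_i]$. It reports "yes" if
> $$\min\{1,\|\hat\rho_i\|\}\le\kappa^22^{-h},\tag{1}$$
> and "no" otherwise.
> 3. The word is accepted if and only if all players of $S$ report "yes".

**Theorem 4.1.** Suppose that Assumption 2.1 and the following hold:

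- (H1) $k-\tau_j^{[i]}(k)\to\infty$ on every edge;
- (H2) for every component $S$, each KKT point of the game on $S^-$ extends to one of the game on $S^+$ (for $S^-=\emptyset$, this means that the game on $S$ has a KKT point);
- (H3) for every component $S$ with an edge to another component, all KKT points of the game on $S^+$ are Hölder isolated.

Then, from any initial state, the sequence $\eta(k)$ of Algorithm 1 converges to some $(\tilde x,\tilde\mu)\in\mathbb X_{\rm UC}$, and $\tilde x\in\mathbb X_{\rm CVX}$. The finite-difference radii tend to zero.

In particular, if every edge lies on a cycle, then Assumption 2.1, (H1) and $\mathbb X_{\rm UC}\ne\emptyset$ suffice.

**Proof:** We treat the components in topological order and prove two claims for each component $S$.

(i) All rounds end, the depths tend to infinity, and the states of $S^+$ converge to a KKT point of the game on $S^+$.

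(ii) If $S$ has an edge to another component, there are $C,\theta>0$ such that every state of a player in $S$ with depth $h$ is within $C2^{-\theta h}$ of its limit.

Assume the claims for all components in $S^-$. Their depths tend to infinity, so by (H1) the waiting condition in Step 2 holds from some time on. By Lemma 3.1, all rounds of $S$ end.

*Accuracy of the tests.* Let $\bar\rho(\zeta)$ be the residual of the players in $S$ at the state $\zeta\in\prod_{i\in S}Z_i$, with the players in $S^-$ fixed at their limits. By (ii), each outside state used at depth $h$ is within $C2^{-\theta h^2}=O(2^{-h})$ of its limit. The differencing error is also $O(2^{-h})$. Hence, for every bounded set $U$, there is $C_U$ independent of $\kappa$ such that
$$\|\hat\rho_i-\bar\rho_i(\eta_w)\|\le C_U2^{-h}\qquad\text{whenever }\eta_w\in U.\tag{2}$$

*There is a last level.* By (H2), $\bar\rho$ has a zero $\zeta^*$. Let $U$ be the unit ball about $\zeta^*$, and let $L_U$ be a Lipschitz constant of $\bar\rho$ there. Take $\kappa$ so large that the initial cubes contain $\zeta^*$ and
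$$\kappa\ge\sqrt{d_S},\qquad \kappa^2\ge L_U\sqrt{d_S}\,\kappa+C_U.$$
Choose an infinite word whose cubes all contain $\zeta^*$, and let $w$ be a tested prefix of length $h$. No player rejects $w$ in Step 1.

If $2^h\le\kappa^2$, then (1) holds trivially. Otherwise
$$\|\eta_w-\zeta^*\|\le\sqrt{d_S}\,\kappa2^{-h}\le1,$$
and (2) gives $\|\hat\rho_i\|\le(L_U\sqrt{d_S}\,\kappa+C_U)2^{-h}\le\kappa^22^{-h}$. So $w$ is accepted.

By Lemma 3.2(a), this level cannot be exhausted. The search therefore has a last level, possibly a smaller one. From now on $\kappa$ denotes the last level.

*Convergence.* Let $\omega$ be given by Lemma 3.2(b). The cubes of its prefixes are nested, meet the closed sets $Z_i$, and shrink to a point $\tilde\zeta\in\prod_{i\in S}Z_i$.

The parent of a tested nonempty word was accepted. Hence the state used for that word lies in the cubes of its parent. Every prefix of $\omega$ is eventually a prefix of this parent. Thus the depths tend to infinity, and the whole sequence of states converges to $\tilde\zeta$.

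All states of the last level lie in a bounded set. By (1) and (2), every accepted word $w$ of length $h$ with $2^h>\kappa^2$ satisfies
$$\|\bar\rho(\eta_w)\|\le C'2^{-h}\tag{3}$$
for a constant $C'$. Passing to the limit along $\omega$ gives $\bar\rho(\tilde\zeta)=0$. This proves (i).

*The estimate passed downstream.* Suppose that $S$ has an edge to another component. The residuals of $S^-$ vanish at their limit and do not depend on $S$. So (H3) gives $\|\zeta-\tilde\zeta\|\le C\|\bar\rho(\zeta)\|^\theta$ near $\tilde\zeta$.

For all but finitely many tested words $w$, the parent $w'$ satisfies (3), and $\eta_{w'}$ lies in this neighborhood. If $w$ has length $h$, then
$$\|\eta_w-\tilde\zeta\|\le\sqrt{d_S}\,\kappa2^{1-h}+C(C'2^{1-h})^\theta=O(2^{-\theta h}).$$
Enlarging the constant covers the finitely many remaining tests, including those of earlier levels. This proves (ii) and completes the induction.

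If every edge lies on a cycle, the components are independent games. Then (H3) is void, and (H2) says that $\mathbb X_{\rm UC}\ne\emptyset$. ∎

**Corollary 4.1.** If no $X_i$ is a singleton, Algorithm 1 can be implemented by transmitting only states $x^{[i]}(k)\in X_i$, and Theorem 4.1 still holds.

**Proof:** The auxiliary data consist of finitely many integers and bits, so they take countably many values $\sigma$. Fix pairwise disjoint dense sets $D_\sigma\subset\mathbb R$.

To send $\sigma$ at depth $h$, player $i$ transmits a point $y\in X_i$ with $\|y-x_w^{[i]}\|\le2^{-h}$ and $\|y\|^2\in D_\sigma$. Such a point exists because $\|\cdot\|^2$ is continuous and nonconstant on every nondegenerate segment. The receiver recovers $\sigma$ from $\|y\|^2$. These perturbations tend to zero and change only the constants in (2) and (ii). ∎

On an arbitrary graph, (H2) and (H3) hold generically under Slater's condition.

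**Corollary 4.2.** Let Assumption 2.1 and (H1) hold, with compact $X_i$. Suppose that for every $i$ and $x^{[-i]}\in\prod_{j\ne i}X_j$, some $y\in X_i$ satisfies $G^{[i]}(y,x^{[-i]})<0$. Replace $f_i$ by $f_i-\langle b_x^{[i]},x^{[i]}\rangle$ and $G^{[i]}$ by $G^{[i]}+b_\mu^{[i]}$. For almost every sufficiently small $b\in\mathbb R^{n+m}$, Algorithm 1 converges to a KKT point of the perturbed game.

**Proof:** By compactness, strict feasibility persists for small $b$. With $S^-$ fixed, the feasible-set maps of the players in $S$ are then continuous, with nonempty compact convex values. Debreu's theorem [22] gives a GNE of $S$, and strict feasibility gives multipliers. So (H2) holds.

For (H3), work in one of the finitely many games $S^+$. Its perturbed map is $F-b$. The normal map [23]
$$\Phi(z)=F(\mathbb P_Z[z])+z-\mathbb P_Z[z]$$
is locally Lipschitz. Let $E$ be the set where $\Phi$ has no derivative or a singular derivative. By Rademacher's theorem and the area formula, $\Phi(E)$ is null.

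Let $b\notin\Phi(E)$, let $\tilde\eta$ be a KKT point of the perturbed game, and put $\tilde z=\tilde\eta-F(\tilde\eta)+b$. Then $\mathbb P_Z[\tilde z]=\tilde\eta$ and $\Phi(\tilde z)=b$. Hence $\tilde z\notin E$, and $\|z-\tilde z\|\le C\|\Phi(z)-b\|$ near $\tilde z$.

For $\eta\in Z$ near $\tilde\eta$, let $\rho$ be its perturbed residual and put $z=\eta-F(\eta)+b$. Then $\mathbb P_Z[z]=\eta-\rho$ and
$$\Phi(z)-b=F(\eta-\rho)-F(\eta)+\rho=O(\|\rho\|).$$
Therefore $\|\eta-\tilde\eta\|\le\|\rho\|+\|z-\tilde z\|=O(\|\rho\|)$, which gives (H3). ∎

### 4.2 Scenario two: possibly pseudo-monotone game map

We now put a gradient-type phase before the search. This phase must either stop or converge in every game, which is why it retains all of its cuts.

Let $\mathcal G$ be strongly connected and let the $X_i$ be compact. Each player picks arbitrary $\vartheta_i,r_i>0$. Define
$$K^0=\{\eta\in Z:\|\mu^{[i]}\|\le\vartheta_i\ \ \forall i\},\qquad K=\{\eta\in Z:\|\mu^{[i]}\|\le\vartheta_i+r_i\ \ \forall i\}.$$
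Let $D=\operatorname{diam}K$, which we may assume positive. Let $L\ge1$ be a Lipschitz constant of $F$ on $K$ that also bounds the second partial derivatives of each $\mathcal H_i$ in $x^{[i]}$ within distance one of $K$. The players do not know $L$.

By convexity, each partial derivative lies between the backward and forward difference quotients. Half of their gap is thus an observable bound on the error of the central difference, and it is at most $Lc/2$. The Euclidean norm of these bounds is an observable bound on $\|\hat F-F\|$.

> **Algorithm 2**
>
> **Require:** $z_1=\eta(0)\in K^0$, $C_1=\mathbb R^{n+m}$ and $\gamma=1$.
>
> **Ensure:** For $t=1,2,\dots$, with radius $c_t=2^{-t}\min\{1,D\}/\sqrt n$:
>
> 1. Play $u_t=\mathbb P_{K^0}[z_t]$ for one round, and then $y_t=\mathbb P_K[u_t-\gamma\hat F(u_t)]$ for one round. Let $\delta_t$ be the larger of the two observed error bounds.
> 2. Put $a_t=\|u_t-y_t\|$, $p_t=u_t-y_t-\gamma\hat F(u_t)+\gamma\hat F(y_t)$ and
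> $$C_{t+1}=\{z\in C_t:\ \langle z_t-u_t,z-u_t\rangle\le0,\ \ \langle p_t,z-y_t\rangle\le\delta_tD\}.$$
> 3. Halve $\gamma$ unless
> $$\gamma\|\hat F(u_t)-\hat F(y_t)\|\le a_t/2+2\delta_t.\tag{4}$$
> 4. If $C_{t+1}$ has no point within distance $D$ of $z_1$, switch permanently to Algorithm 1. Otherwise put $z_{t+1}=\mathbb P_{C_{t+1}}[z_1]$.

The vector $z_{t+1}-z_1$ is a linear combination of the normals of the cuts. Its coefficients and the test in Step 4 depend only on the Gram matrix of these normals and on the offsets of the cuts relative to $z_1$. These are obtained from sums of local scalars, which the players report. Each player then computes its own block of $z_{t+1}$. An iteration takes two rounds, and one initial round determines $D$.

**Theorem 4.2.** Let $\mathcal G$ be strongly connected. Suppose that Assumption 2.1 and (H1) hold, the $X_i$ are compact, and $\mathbb X_{\rm UC}\ne\emptyset$.

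(a) The states of Algorithm 2 converge to a point of $\mathbb X_{\rm UC}$.

(b) Suppose that some $\eta^*\in K^0$ satisfies $\langle F(\eta),\eta-\eta^*\rangle\ge0$ on $K$. This is the case if $F$ is pseudo-monotone on $K$ and $K^0$ contains a KKT point. Then the switch never occurs. If $\tau_{\max}<\infty$ and $T\ge\max\{8\log_2L+28,\ 41D^2/\min_ir_i^2\}$, then
$$\min_{k\le(2T+1)N(\tau_{\max}+1)}\|\rho(\eta(k))\|\le\frac{27LD}{\sqrt T}.$$

(c) In every case, the smallest residual in the first $R$ rounds is $O(R^{-1/\max\{2,n+m\}})$, with a constant depending on the game and the initialization.

**Proof:** Consider the iterations completed without a switch, and put $s_t=\|z_{t+1}-z_t\|$. The sets $C_t$ are convex and nested, so for $t'\ge t$,
$$\|z_{t'}-z_t\|^2\le\|z_{t'}-z_1\|^2-\|z_t-z_1\|^2.\tag{5}$$
In particular, $\sum_ts_t^2\le D^2$. The first cut in Step 2 gives
$$\|z_t-u_t\|^2+\|z_{t+1}-u_t\|^2\le s_t^2.\tag{6}$$

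If (4) holds, then $\langle p_t,u_t-y_t\rangle\ge a_t^2/2-2\delta_ta_t$ and $\|p_t\|\le3a_t/2+2\delta_t$. The second cut and (6) give $\langle p_t,u_t-y_t\rangle\le\|p_t\|s_t+\delta_tD$. Since $a_t,s_t\le D$, we obtain $a_t^2/2\le3a_ts_t/2+5\delta_tD$, and hence
$$a_t^2\le9s_t^2+20\delta_tD.\tag{7}$$

Inequality (4) holds whenever $\gamma\le1/(2L)$. So it fails at most $\log_2L+2$ times, and always $\gamma\ge1/(4L)$. Also $\delta_t\le LD2^{-t-1}$.

Call $t$ *good* if (4) holds and $2^t\ge32L$. At most $2\log_2L+7$ indices are not good, and the good $\delta_t$ sum to at most $D/32$. By (7),
$$\sum_{t\text{ good}}a_t^2\le10D^2.\tag{8}$$

If $a_t<\min_ir_i$, the norm constraints of $K$ are inactive at $y_t$, because $u_t\in K^0$. The projection defining $y_t$ is then also the projection onto $Z$. For $u\in Z$, the quotient $\|u-\mathbb P_Z[u-\gamma g]\|/\gamma$ is nonincreasing in $\gamma$ [24]. Thus, for such $t$,
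$$\|\rho(u_t)\|\le4La_t+\delta_t.\tag{9}$$

Suppose that $T$ iterations are completed, with $T$ as large as in (b). At least $T/4$ indices in $(T/2,T]$ are good. By (8), one of them has $a_t^2\le40D^2/T$. For this index, (9) gives
$$\|\rho(u_t)\|\le4\sqrt{40}\,LD/\sqrt T+LD2^{-T/2}\le27LD/\sqrt T.\tag{10}$$

(a) If the switch occurs, Theorem 4.1 applies. Otherwise $\|z_t-z_1\|$ is nondecreasing and bounded, so $z_t$ is Cauchy by (5). By (6) and (8), $u_t$ and $y_t$ converge to the same limit. By (9), this limit is a KKT point.

(b) The point $\eta^*\in K^0$ satisfies the first cut. The vector $p_t-\gamma\hat F(y_t)$ is normal to $K$ at $y_t$, so
$$\langle p_t,\eta^*-y_t\rangle\le\gamma\langle\hat F(y_t),\eta^*-y_t\rangle\le\delta_tD.$$
Hence $\eta^*\in C_t$ for all $t$. Since $\|\eta^*-z_1\|\le D$, no switch occurs. Now apply (10) and Lemma 3.1.

(c) If at least half of the $R$ rounds precede the switch, use (10). Otherwise at least $R/2$ words are tested. The proof of Theorem 4.1 bounds the number of levels. Until a word of length $h$ is accepted, each level tests at most $2^{(n+m)h+1}$ words. So a word with $2^{-h}=O(R^{-1/(n+m)})$ has been accepted. Estimate (3) holds on each of the boundedly many levels and gives the claim. ∎

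### 4.3 Scenario three: nonsmooth and nonconvex games

Here Assumption 2.1 is dropped. Let $v_i=\max\{0,G^{[i]}_1,\dots,G^{[i]}_{m_i}\}$. Call a GNE $x^*$ *Hölder calm* if there are $a>0$ and $\theta\in(0,1]$ such that
$$f_i(x^*)\le f_i(y,x^{*[-i]})+a\,v_i(y,x^{*[-i]})^\theta\qquad\forall y\in X_i,\ i\in V.$$

This holds if there are no inequality constraints, and at any KKT point of a convex game. It also holds at every GNE if the functions are real analytic and the $X_i$ are compact and semialgebraic. Indeed, the Łojasiewicz inequality [25] states that continuous subanalytic functions $g,v\ge0$ on a compact subanalytic set satisfy $g\le av^\theta$ for some $a,\theta>0$, provided $g$ vanishes wherever $v$ does. Apply it to the positive part of the gain from deviating.

> **Algorithm 3**
>
> **Require:** Player $i$ fixes a cube containing $X_i$ and a dense sequence $y_{i,1},y_{i,2},\dots$ in $X_i$.
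>
> **Ensure:** Run Algorithm 1 in the variable $x$ alone, starting each level from the fixed cubes. In Step 1, use any point of $B_i(w)\cap X_i$. In Step 2, put $\varepsilon=\kappa2^{-h/\kappa}$, and report "yes" if and only if $v_i(x_w)\le\varepsilon$ and
> $$f_i(x_w)\le f_i(y_{i,l},x_w^{[-i]})+\kappa\,v_i(y_{i,l},x_w^{[-i]})^{1/\kappa}+\varepsilon,\qquad l=1,\dots,h.\tag{11}$$

**Theorem 4.3.** Let $\mathcal G$ be strongly connected and let (H1) hold. Suppose that the $X_i$ are compact, the $f_i,G^{[i]}$ are Hölder continuous on $X$, and some GNE is Hölder calm. Then the states of Algorithm 3 converge to a GNE.

**Proof:** Let $x^*$ be Hölder calm with constants $a,\theta$. The function
$$\Psi(x)=\max_i\max\Big\{v_i(x),\ \max_{y\in X_i}\big[f_i(x)-f_i(y,x^{[-i]})-a\,v_i(y,x^{[-i]})^\theta\big]\Big\}$$
is Hölder continuous and vanishes at $x^*$. Along an infinite word whose cubes contain $x^*$, we have $\Psi(x_w)\le C2^{-\beta h}$, with $C,\beta>0$ independent of $\kappa$.

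For large $\kappa$, we have $C2^{-\beta h}\le\kappa2^{-h/\kappa}$ for all $h$, and $av^\theta\le\kappa v^{1/\kappa}$ on the bounded range of each $v_i$. No prefix of that word is then rejected, so there is a last level.

As in Theorem 4.1, Lemma 3.2(b) shows that the states converge to a point $\tilde x\in X$. Passing to the limit along the accepted infinite word gives $v_i(\tilde x)=0$. It also gives (11) at $\tilde x$, with $\varepsilon=0$, for every $l$. By density and continuity, this inequality holds for all $y\in X_i$. For feasible $y$ the penalty is zero, so $\tilde x$ is a GNE. ∎

## 5 Discussions

### 5.1 Comparison of the scenarios

Algorithm 1 uses one-bit reports and only local evaluations. Algorithm 2 gains a dimension-free iteration bound under pseudo-monotonicity, at the cost of reports whose length grows with $t$. For monotone problems, faster rates are available [9]. Algorithm 3 needs the least structure, but it evaluates distant unilateral deviations.

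Exponential cost is intrinsic to general games. For a Lipschitz self-map $g$ of a cube, the equilibria of
$$f_1=\|x^{[1]}-x^{[2]}\|^2,\qquad f_2=\|x^{[2]}-g(x^{[1]})\|^2$$
correspond to the fixed points of $g$. Approximating these from function values takes exponentially many evaluations in the worst case [26].

### 5.2 Necessity of the assumptions

A *scheme* is any deterministic rule by which each player, at each step, makes finitely many evaluations of its own functions, sends messages along the edges, and updates an estimate. We allow arbitrary evaluation points and arbitrary messages, and we impose no delays.

**Theorem 5.1.**

(a) Suppose that some edge of $\mathcal G$ lies on no cycle. For every scheme, there is a game on $\mathcal G$ in which the estimates do not converge to a GNE. The game can be chosen to satisfy Assumption 2.1, with $C^\infty$ costs, compact boxes of dimension at most two, and no inequality constraints.

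(b) For every scheme with $N=1$, there is a feasible $C^\infty$ convex program on $[0,1]^3$ for which the estimates do not converge to a solution.

Thus (H3) cannot be deleted, and the existence of a KKT point cannot be replaced by the existence of a GNE. The proof uses the following construction.

**Lemma 5.1.** To each sequence $(P_t,q_t)_{t\ge1}$ of closed half-spaces and points $q_t\notin P_t$, one can assign a $C^\infty$ convex function $g\ge0$ with zero set $\bigcap_tP_t$, so that $g(q_t)$ depends only on the first $t$ pairs.

**Proof:** Let $\ell_t$ be the affine function with $P_t=\{\ell_t\le-1\}$ and $\ell_t(q_t)=2$. Let $\phi$ be the convolution of $\max\{s,0\}$ with a smooth even probability density that is positive exactly on $(-1,1)$. Then $\phi$ is convex, $0\le\phi'\le1$, $\phi$ vanishes exactly on $(-\infty,-1]$, and $\phi(s)=s$ for $s\ge1$.

For $\epsilon_t>0$, put
$$M_t(x,r)=r+\epsilon_t\,\phi\big(\ell_t(x)-r/\epsilon_t\big).$$
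This function is smooth, jointly convex, nondecreasing in $r$, and at least $r$. Define $g_{t+1,t}=0$ and $g_{s,t}(x)=M_s(x,g_{s+1,t}(x))$ for $s\le t$. These functions are smooth, convex, nonnegative, and nondecreasing in $t$.

The parameter $\epsilon_t$ enters $g_{s,t}$ only through $g_{t,t}=\epsilon_t\phi(\ell_t)$. So $g_{s,t}\to g_{s,t-1}$ as $\epsilon_t\to0$, locally uniformly with all derivatives. Let $\Omega_t$ be the ball about the origin of radius $t+\max_{s\le t}\|q_s\|$. Choose $\epsilon_t$ to be the largest of $1,\frac12,\frac14,\dots$ such that
$$\|g_{s,t}-g_{s,t-1}\|_{C^t(\Omega_t)}\le2^{-t}\min\{1,\epsilon_1,\dots,\epsilon_{t-1}\}\qquad\forall s\le t.$$
This choice depends only on the first $t$ pairs. The limits $g_s=\lim_tg_{s,t}$ are smooth and convex, and $g_s(x)=M_s(x,g_{s+1}(x))$. Put $g=g_1$.

On $\bigcap_tP_t$ all the $g_{s,t}$ vanish. Outside $P_t$ we have $g\ge g_t\ge g_{t,t}>0$. This identifies the zero set.

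Finally, summing the displayed bounds gives $g_{t+1}(q_t)\le\epsilon_t$. Hence $\ell_t(q_t)-g_{t+1}(q_t)/\epsilon_t\ge1$, and so $g_t(q_t)=2\epsilon_t$. The value $g(q_t)$ is obtained from this number by applying $M_{t-1}(q_t,\cdot),\dots,M_1(q_t,\cdot)$. ∎

**Proof of Theorem 5.1:** In each part, assume that the scheme succeeds on all games of the stated type.

We answer evaluations of $g$ by the following *hiding rule*. Let $v$ be the last coordinate, and keep a nondegenerate closed interval $J\subseteq[0,1]$. Given a query $q$, choose a half-space $\{v\le c\}$ or $\{v\ge c\}$ that excludes $q$ and retains a nondegenerate part of $J$. Shrink $J$ to that part, append the pair to the sequence, and return the value determined by Lemma 5.1.

The intervals $J$ have a common point. We will also append half-spaces that do not involve $v$, each with an arbitrary exterior point. A finite sequence is completed by repeating its last pair.

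(a) Let $1\to2$ be an edge with no path from $2$ to $1$. Take
$$x^{[1]}=(u,v)\in[0,1]^2,\quad f_1=g(u,v),\qquad x^{[2]}\in[-1,1],\quad f_2=b(u)\,x^{[2]},$$
and give the other players zero costs. If every edge must represent an actual dependence, add the coordinates of its in-neighbors to each player's cost. This changes nothing below. The queries and estimates of player 1 do not depend on $b$.

We proceed in phases. At the start of phase $j$ we have a finite history, a smooth function $b_{j-1}$ consistent with it, and a nonempty open interval $U_j\subseteq(0,1)$ such that:

- $b_{j-1}$ vanishes on $U_j$;
- player 2 has made no evaluation with $u\in U_j$;
- the half-spaces chosen so far allow every $u\in U_j$.

Initially $b_0=0$ and $U_1=(0,1)$.

Append two half-spaces confining $u$ to a nondegenerate compact interval $I_j\subset U_j$. Let $g^j$ be the function obtained if, from now on, only the hiding rule is used. Its zero set meets the box. Since the scheme succeeds, the estimate of player 1 under $g^j$ converges to a point with first coordinate $\alpha_j\in I_j$.

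Choose a smooth $\beta_j\ge0$ with $\beta_j(\alpha_j)>0$ and $\|\beta_j\|_{C^j}\le2^{-j}$, supported in a compact subinterval of $U_j$ shorter than $I_j$. Put $b_j=b_{j-1}+(-1)^j\beta_j$. The game $(g^j,b_j)$ is consistent with the history. In this game player 1 has the same limit, so $x^{[2]}(k)$ must tend to $(-1)^{j+1}$.

Follow this game for at least one step, until $x^{[2]}(k)$ is within $1/2$ of that value, and end the phase. Keep only the pairs used so far. Choose $U_{j+1}\subset I_j\setminus\operatorname{supp}\beta_j$ avoiding the finitely many values of $u$ evaluated by player 2. The three properties then hold again.

Let $g$ correspond to the full sequence of pairs, and let $b=\lim_jb_j$. Both are $C^\infty$, and they agree with every answer given. In the game $(g,b)$, the estimate $x^{[2]}(k)$ is infinitely often at least $1/2$ and infinitely often at most $-1/2$. This is a contradiction.

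(b) Minimize $y$ over $(u,y,v)\in[0,1]^3$ subject to $g\le0$. Let $\sigma_j(u)=u$ for even $j$ and $\sigma_j(u)=1-u$ for odd $j$. Begin phase $j$ by appending the half-space
$$y\ge1-2^{-j}\big(1+\sigma_j(u)\big),$$
and then use the hiding rule. On the box, this inequality implies those of the earlier phases.

If phase $j$ lasted forever, every solution would have $\sigma_j(u)=1$. So at some later time the estimate satisfies $\sigma_j(u(k))>3/4$, and we end the phase then. The limiting program agrees with all answers and has feasible points with $y=1$. But $u(k)$ does not converge, a contradiction. ∎

Theorems 4.1 and 5.1(a) give the following characterization.

**Corollary 5.1.** A graph admits a scheme that converges to a GNE in every game satisfying Assumption 2.1 with $\mathbb X_{\rm UC}\ne\emptyset$ if and only if each of its edges lies on a directed cycle.

### 5.3 Pseudo-monotone games on the remaining graphs

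The iteration in [1] need not converge under the hypotheses stated there (Example 6.2). For completeness, we show that its conclusion can be recovered on every graph. The argument is a standard combination of asynchronous contractions [27] and proximal steps [28], and we claim no novelty for it.

**Proposition 5.1.** Let Assumption 2.1 hold with compact $X_i$. Suppose that $\tau_{\max}<\infty$, $\emptyset\ne\mathbb X_{\rm UC}\subseteq K^0$, and $F$ is pseudo-monotone on $K$. Divide time into epochs, with epoch $t$ having length $t$ and initial state $z_t$. Starting in $K$, use in epoch $t$ the update
$$\eta(k+1)=\mathbb P_K[z_t-t^{-1/2}\hat F(k)]$$
with radius $t^{-2}$. Then $\eta(k)$ converges to a KKT point.

**Proof:** For large $t$, the map $\eta\mapsto\mathbb P_K[z_t-t^{-1/2}F(\eta)]$ is a $\frac12$-contraction in the norm $\max_i\|\eta^{[i]}\|$. Let $y_t$ be its fixed point. During the epoch, the bound on the distance to $y_t$ halves every $\tau_{\max}+1$ steps, up to $O(t^{-2})$. Thus $\|z_{t+1}-y_t\|=O(t^{-2})$.

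For any solution $\eta^*$ of the variational inequality of $F$ on $K$, pseudo-monotonicity gives
$$\|y_t-\eta^*\|^2\le\|z_t-\eta^*\|^2-\|y_t-z_t\|^2.$$
So $\|z_t-\eta^*\|$ converges and $\sum_t\|y_t-z_t\|^2<\infty$. Hence $t^{1/2}(z_t-y_t)\to0$ along a subsequence. Since $t^{1/2}(z_t-y_t)-F(y_t)$ is normal to $K$ at $y_t$, some cluster point of $z_t$ is a solution. It follows that $z_t$ converges to this solution. So does $\eta(k)$, which is within $O(t^{-1/2})$ of $z_t$.

The solution set is convex by pseudo-monotonicity, and it contains $\mathbb X_{\rm UC}$ as a nonempty closed subset. This subset is also relatively open, because the norm constraints of $K$ are inactive near $K^0$. Hence the two sets coincide. ∎

### 5.4 Future directions

Our algorithms use exact function values, and we have not treated noise. Theorem 5.1 leaves randomized schemes open. It would also be useful to have rates that interpolate between parts (b) and (c) of Theorem 4.2.

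## 6 Examples

**Example 6.1 (a capacity constraint).** Let $N=2$, $X_i=[-2,2]$, $f_i=\frac12(x^{[i]}-1)^2$ and $G^{[1]}=G^{[2]}=x^{[1]}+x^{[2]}$. The KKT points form the segment
$$x=(s,-s),\qquad \mu=(1-s,1+s),\qquad |s|\le1,$$
and $F$ vanishes on it. Starting from any such point $\eta^*$, increase $x^{[2]}$ by a small $\epsilon>0$ and $\mu^{[1]}$ by $2\epsilon$. The resulting point $\eta$ satisfies $\langle F(\eta),\eta-\eta^*\rangle=-\epsilon^2$.

So $F$ is not pseudo-monotone, no KKT point is a Minty solution, and none is isolated. Theorem 4.1 applies, and the players need not know that their constraints coincide.

**Example 6.2 (the iteration of [1]).** Let $f_1=-f_2=x^{[1]}x^{[2]}$ on $[-1,1]^2$, with no delays or inequality constraints. The game map is monotone, central differences are exact, and the origin is the only equilibrium.

The iteration of [1] is $x(k+1)=\mathbb P_X[x(k)-\alpha(k)F(x(k))]$. Since $F(x)\perp x$, it satisfies $\|x(k+1)\|\ge\min\{1,\|x(k)\|\}$. It therefore does not converge to the equilibrium from any $x(0)\ne0$. This familiar example shows that a change of algorithm is needed even for monotone games.

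## 7 Conclusions

Players who observe only function values and delayed states can converge to a single generalized Nash equilibrium without any monotonicity. Among smooth convex games with a KKT point, a deterministic scheme can guarantee this exactly on the networks in which every edge lies on a cycle. On those networks, no bound on delays, action sets or multipliers is required.
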